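\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dom}{dom}

\title{The localization principle for exact penalty functions extends to stationary points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dolgopolik's localization principle states that, under a boundedness assumption, a parametric penalty function is
globally exact as soon as it is exact at every globally optimal solution. This conclusion concerns global minimizers
only. We prove that for problems definable in an o-minimal structure the same local hypothesis also controls stationary
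points, with no further constraint qualification or Lipschitz assumption. On a fixed set of nearly optimal and nearly
feasible points, and for all large penalty parameters, every stationary point of the penalty function is a global
solution. On this set the whole family of penalty functions satisfies one inequality of Kurdyka--{\L}ojasiewicz type.
We prove the converse, identify the least admissible penalty parameter, and obtain a basin of attraction that does not
shrink as the parameter grows. We then apply these results to the penalty function of Huyer and Neumaier. Finally, we
exclude infeasible stationary points for analytic problems in Hilbert spaces, and determine exactly which derivatives of
the constraint mapping guarantee that this can be done.
\end{abstract}

\section{Introduction}

An exact penalty function removes the difficult constraints from an optimization problem without changing its global
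minimizers. The idea goes back to Eremin \cite{Eremin} and Zangwill \cite{Zangwill}. Its local version is well
understood: for the standard penalty term, exactness at a given solution is equivalent to calmness \cite{Burke}. The
penalty term may also depend on an auxiliary variable. Such \textit{parametric} penalty functions include the function
of Huyer and Neumaier \cite{HuyerNeumaier} and smoothing approximations of nonsmooth penalty functions.

The passage from local to global exactness is provided by the \textit{localization principle} of Dolgopolik
\cite{Dolgopolik1}, \cite[Theorem~3.7]{Dolgopolik2}. It applies to a finite dimensional penalty function
$F_\lambda = f + \lambda \varphi$ that is bounded below and falls under the optimal value $f^*$ only on a bounded set.
Under mild semicontinuity assumptions, such a function is globally exact if and only if it is exact at every globally
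optimal solution. The principle was later carried over to other merit functions \cite{DolgopolikJOTA} and to well-posed
infinite dimensional problems \cite{DolgopolikWellPosed}. For unbounded problems, Jiao, Pham and Tuyen
\cite[Theorem~4.1]{JiaoPhamTuyen}, following Zaslavski \cite{Zaslavski}, deduced exactness from the
Mangasarian--Fromovitz condition at the solutions and a condition of Palais--Smale type at infinity.

These results are about the global minimization of $F_\lambda$, whereas descent methods find stationary points. One
therefore wants $F_\lambda$ to have no infeasible stationary points for large $\lambda$. This property is called
\textit{feasibility preservation} in \cite{Dolgopolik2}, and it is the main part of \textit{complete exactness} in
\cite{DolgopolikFominyh}. The general theorems of this kind known to us (see \cite{DiPilloGrippo},
\cite[Proposition~3.14]{Dolgopolik2}, \cite[Theorem~2]{DolgopolikFominyh}) require a Lipschitz objective function and a
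constraint qualification that keeps the slope of $\varphi$ away from zero at infeasible points. Such a condition is
essentially necessary if the conclusion is to hold for all Lipschitz objective functions at once
\cite[Theorem~3.13]{Dolgopolik2}. It is much stronger than local exactness, and it already fails for
$\varphi(x) = |x_1 x_2|$.

Our goal is to show that, for a given definable problem, the hypothesis of the localization principle is itself the
right condition. Definable problems include semi-algebraic problems, problems built from exponentials and logarithms,
and analytic problems on compact boxes. The main result, Theorem~\ref{Th_Main}, shows that exactness at the globally
optimal solutions yields $\mu, \varepsilon > 0$ and a concave function $\chi$, with $1/\chi$ integrable at zero, such that
$$
  (1 + \|z\|^2)\, |\nabla F_\lambda|(z) \ge \chi\big( F_\mu(z) - f^* \big) + (\lambda - \mu)\, \chi\big( \varphi(z) \big)
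$$
for \textit{all} $\lambda \ge \mu$, whenever $f(z) < f^* + \varepsilon$ and $\varphi(z) < \varepsilon$. Hence every
stationary point in this fixed set is a global solution. Under the boundedness assumption of the original principle,
local exactness, global exactness, complete exactness and feasibility preservation near the optimal level are all
equivalent. We also show that the penalty parameter needed for feasibility preservation is the one needed for local
exactness, and that at higher levels of $f$ feasibility preservation can fail at finitely many values only. In Hilbert
spaces we obtain feasibility preservation for analytic constraints of Fredholm type, and we show that well-posedness
alone does not suffice, even for polynomial data.

For a single value of $\lambda$ the estimate above is a form of the Kurdyka--{\L}ojasiewicz inequality
\cite{Kurdyka,BolteEtAl,Ioffe}; see \cite{Josz} for a version that is uniform on bounded sets. The new point is
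uniformity as $\lambda \to \infty$, which is false without exactness. Our proof combines Kurdyka's use of a curve of
almost minimal slope with an observation of Milnor \cite[Corollary~3.4]{Milnor}: near a common zero, the nonzero
gradients of two nonnegative polynomials cannot point in opposite directions. In Hilbert spaces we use a
Lyapunov--Schmidt reduction, as Simon \cite{Simon} did for the {\L}ojasiewicz inequality.

Section~\ref{Sect_Prelim} contains the preliminaries and the basic gradient inequality. The localization principle and
its complements are proved in Section~\ref{Sect_Parametric}. Section~\ref{Sect_Singular} treats singular penalty
functions, and Section~\ref{Sect_Hilbert} treats analytic problems in Hilbert spaces.

\section{Preliminaries}
\label{Sect_Prelim}

In this section we fix the notation for slopes, list the facts on o-minimal structures that we need, and prove a
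gradient inequality for weighted sums of two definable functions. We write $\mathbb{R}_+ = [0, +\infty)$.

\begin{definition}
Let $(Z, d)$ be a metric space, $g \colon Z \to \mathbb{R} \cup \{ +\infty \}$ and $z \in \dom g$. The \textit{rate of
steepest descent} and the \textit{slope} of $g$ at $z$ are
$$
  g^{\downarrow}(z) = \liminf_{y \to z} \frac{g(y) - g(z)}{d(y, z)}, \qquad
  |\nabla g|(z) = \max\{ 0, - g^{\downarrow}(z) \},
$$
where $g^{\downarrow}(z) = +\infty$ at isolated points. The point $z$ is \textit{inf-stationary} if $|\nabla g|(z) = 0$.
\end{definition}

Local minimizers are inf-stationary, and restricting $g$ to a subset can only decrease its slope. Subsets of
$\mathbb{R}^N$ carry the Euclidean metric; any other norm changes slopes by a bounded factor.

\begin{lemma} \label{Lm_Curve}
Let $D \subset \mathbb{R}^N$, $g \colon D \to \mathbb{R}$ and $z \colon (a, b) \to D$. If $z$ and $g \circ z$ are
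differentiable at $t$ and $|\nabla g|(z(t)) < +\infty$, then $|(g \circ z)'(t)| \le |\nabla g|(z(t))\, \| z'(t) \|$.
\end{lemma}

\begin{proof}
If $s > |\nabla g|(z(t))$, then $g(z(t)) - g(z(t + h)) \le s \| z(t + h) - z(t) \|$ for small $|h|$. Divide by $|h|$ and
let $h \to 0$ from each side.
\end{proof}

We fix an o-minimal structure on the real field, and the word \textit{definable} refers to it. Examples are the
semi-algebraic sets, the structure $\mathbb{R}_{\mathrm{an}}$ generated by the restrictions of analytic functions to
compact cubes, and the extension of $\mathbb{R}_{\mathrm{an}}$ by the exponential function. An extended real-valued
function is definable if its graph over its effective domain is. We use the following facts \cite{Dries,DriesMiller}.
\begin{enumerate}
\item[(O1)] Sets described by first order formulas in definable sets are definable. In particular, derivatives, slopes
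and infima of definable families of functions are definable. A definable subset of $\mathbb{R}$ is a finite union of
points and intervals. Thus a definable property of $t$ either holds for all small $t > 0$ or fails for all small $t > 0$.

\item[(O2)] A definable function on $(0, a)$ is $C^2$ and monotone on some interval $(0, a')$. If it is positive and
semi-algebraic, then it is asymptotic to $c t^{\theta}$ as $t \to +0$ for some $c > 0$ and $\theta \in \mathbb{Q}$.

\item[(O3)] A definable family of nonempty sets has a definable selection.

\item[(O4)] If all vertical fibres of a definable planar set are finite, then over some interval $(0, \delta)$ this set
is a finite union of graphs of definable functions defined on $(0, \delta)$.
\end{enumerate}

\begin{definition}
A \textit{gauge} is a continuous, concave and non-decreasing function $\chi \colon \mathbb{R}_+ \to \mathbb{R}_+$ such
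that $\chi(t) = 0$ iff $t = 0$, and $\int_0^1 dt / \chi(t) < +\infty$.
\end{definition}

The functions $c t^{\theta}$ with $c > 0$ and $0 < \theta < 1$ are gauges; we call them \textit{power gauges}.

\begin{lemma} \label{Lm_Gauge}
The following statements hold.
\begin{enumerate}
\item If $z$ is a definable curve in $\mathbb{R}^N$ and $b$ is a bounded definable function, both defined for small
$t > 0$, then $\| z' \| / (1 + \| z \|^2)$ and $|b'|$ are integrable near zero.

\item Let $\ell \ge 0$ be definable and integrable near zero, and let $(m(t) + t^2) \ell(t) \ge 1$ for small $t > 0$.
Then there is a gauge $\chi$ such that $m(t) \ge \chi(t)$ for small $t > 0$. If $\ell$ is semi-algebraic, one can take a
power gauge.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of a bounded monotone $C^1$ function is integrable. The first statement follows from this, (O2), and the
inequality $\| z' \| / (1 + \| z \|^2) \le \sum_i |(\arctan z_i)'|$.

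Put $\chi_0(t) = 1 / (\ell(t) + t^{-1/2})$. This function is definable and positive, and it tends to zero as $t \to +0$.
Hence it is non-decreasing near zero, and $t / \chi_0(t) \le \int_0^t ds / \chi_0(s) \to 0$. Consequently $\chi_0$ is not
convex near zero. By (O1) the sign of $\chi_0''$ is eventually constant, so $\chi_0$ is concave and non-decreasing on some
interval $(0, t_0]$. For small $t$ we have $m(t) \ge \chi_0(t) - t^2 \ge \chi_0(t) / 2$. Thus
$\chi(t) = \chi_0(\min\{ t, t_0 \}) / 2$, $\chi(0) = 0$, is the required gauge. In the semi-algebraic case
$\chi_0(t) \sim c t^{\theta}$, where $\theta \ge 1/2$ by the definition of $\chi_0$, and $\theta < 1$ by the
integrability of $1 / \chi_0$.
\end{proof}

The next lemma is our main tool. It does not require the functions to be continuous, or the set to be closed or bounded.

\begin{lemma} \label{Lm_Key}
Let $D \subset \mathbb{R}^N$ and $u, v \colon D \to \mathbb{R}_+$ be definable, and let $v \le K u$ for some $K > 0$.
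Then there exist $\gamma > 0$ and a gauge $\chi$ such that
$$
  (1 + \| z \|^2)\, |\nabla (u + \kappa v)|(z) \ge \chi(u(z)) + \kappa \chi(v(z))
$$
for all $\kappa \ge 0$ and all $z \in D$ with $u(z) < \gamma$. For semi-algebraic data one can take a power gauge.
\end{lemma}

\begin{proof}
Denote the left-hand side by $\sigma(z, \kappa)$. This function is definable. We bound it from below by each of the two
terms separately.

\textit{Step 1.} Let $m_1(t) = \inf\{ \sigma(z, \kappa) \mid u(z) = t, \ \kappa \ge 0 \}$, where
$\inf \emptyset = +\infty$. We claim that $m_1 \ge \chi_1$ on $(0, \gamma_1)$ for some gauge $\chi_1$ and some
$\gamma_1 > 0$. This is clear if $m_1(t) = +\infty$ for small $t$. Otherwise (O1) and (O3) give definable $z(t)$ and
$\kappa(t) \ge 0$, for small $t$, such that
$$
  u(z(t)) = t, \qquad \sigma(z(t), \kappa(t)) \le m_1(t) + t^2.
$$
The function $v \circ z$ is monotone near zero and $0 \le v(z(t)) \le K t$. Therefore $(v \circ z)'(t) \ge 0$ for small
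$t$. Fix such a $t$, and apply Lemma~\ref{Lm_Curve} to $g = u + \kappa(t) v$, with the number $\kappa(t)$ held fixed. We get
$$
  1 \le 1 + \kappa(t) (v \circ z)'(t) \le (m_1(t) + t^2) \frac{\| z'(t) \|}{1 + \| z(t) \|^2}.
$$
The claim now follows from Lemma~\ref{Lm_Gauge}.

\textit{Step 2.} Let $m_2(t) = \inf\{ \sigma(z, \kappa) / \kappa \mid v(z) = t, \ u(z) < \gamma_1, \ \kappa > 0 \}$. We
claim that $m_2 \ge \chi_2$ on $(0, \gamma_2)$ for some gauge $\chi_2$ and some $\gamma_2 > 0$. As before, we may assume
that $m_2$ is finite near zero, and choose definable $z(t)$ and $\kappa(t) > 0$ such that
$$
  v(z(t)) = t, \qquad b(t) := u(z(t)) \in (0, \gamma_1), \qquad \sigma(z(t), \kappa(t)) \le \kappa(t) (m_2(t) + t^2).
$$
By (O1) there are two cases. If $b'(t) \ge - \kappa(t) / 2$ for small $t$, then Lemma~\ref{Lm_Curve} gives
$$
  \frac{\kappa(t)}{2} \le b'(t) + \kappa(t) \le \kappa(t) (m_2(t) + t^2) \frac{\| z'(t) \|}{1 + \| z(t) \|^2}.
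$$
If $b'(t) < - \kappa(t) / 2$ on some interval $(0, t_0]$, then $b(t) \ge b(t_0) > 0$ there, and Step~1 gives
$$
  0 < \chi_1(b(t_0)) \le \sigma(z(t), \kappa(t)) \le 2 |b'(t)| (m_2(t) + t^2).
$$
In both cases Lemma~\ref{Lm_Gauge} proves the claim.

Put $\gamma = \min\{ \gamma_1, \gamma_2 / K \}$. If $u(z) < \gamma$, then
$\sigma(z, \kappa) \ge \max\{ \chi_1(u(z)), \kappa \chi_2(v(z)) \}$; the corresponding bound is trivial when $u(z)$,
$v(z)$ or $\kappa$ vanishes. It remains to take $\chi = \frac12 \min\{ \chi_1, \chi_2 \}$. On a bounded interval the
minimum of two power gauges dominates a power gauge, which gives the last statement.
\end{proof}

\section{Parametric penalty functions}
\label{Sect_Parametric}

In this section we prove the strengthened localization principle. We then study the size of the penalty parameter,
stationary points at higher levels of the objective function, and descent curves.

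\subsection{Exact penalty functions}

We use the setting of \cite{Dolgopolik2}. Let $X$ and $P$ be metric spaces, $M, A \subset X$, $p_0 \in P$, and
$f \colon X \to \mathbb{R} \cup \{ +\infty \}$. The problem is
$$
  \min f(x) \quad \text{subject to} \quad x \in \Omega := M \cap A. \eqno{(\mathcal{P})}
$$
Its optimal value $f^*$ is assumed to be finite and attained. A penalty term is a function
$\varphi \colon X \times P \to [0, +\infty]$ that vanishes exactly on $M \times \{ p_0 \}$. Put $Z = A \times P$. For
$z = (x, p) \in Z$ write $f(z) = f(x)$ and
$$
  F_\lambda(z) = f(z) + \lambda \varphi(z), \qquad \lambda > 0.
$$
Slopes and inf-stationary points of $F_\lambda$ are always taken in $Z$. A one-point set $P$ gives ordinary penalty
functions. We call $z$ \textit{infeasible} if $\varphi(z) > 0$, and we denote by $S$ the set of pairs $(x^*, p_0)$ such
that $x^*$ is a globally optimal solution of $(\mathcal{P})$. Define
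$$
  \Omega_\delta = \{ z \in Z \mid \varphi(z) < \delta \}, \qquad
  W_\varepsilon = \{ z \in Z \mid f(z) < f^* + \varepsilon, \ \varphi(z) < \varepsilon \}.
$$
These sets do not depend on $\lambda$. For continuous data, $W_\varepsilon$ is a neighbourhood of $S$ in $Z$.

\begin{definition}
The function $F_\lambda$ is \textit{exact at} a globally optimal solution $x^*$ if $F_\nu \ge f^*$ in a neighbourhood of
$(x^*, p_0)$ in $Z$ for some $\nu > 0$. The infimum of such $\nu$ is denoted by $\lambda^*(x^*)$. The function
$F_\lambda$ is (\textit{globally}) \textit{exact} if $F_\nu \ge f^*$ on $Z$ for some $\nu > 0$.
\end{definition}

Global exactness is equivalent to $S$ being the set of global minimizers of $F_\lambda$ for all large $\lambda$
\cite[Proposition~3.2]{Dolgopolik2}. We shall often use the identity $F_\lambda = F_\nu + (\lambda - \nu) \varphi$ in the
form
\begin{equation} \label{Eq_Basic}
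  \varphi(z) \le \frac{F_\lambda(z) - \inf_Z F_\nu}{\lambda - \nu} \qquad \forall z \in Z \quad \forall \lambda > \nu.
\end{equation}

\subsection{Global exactness}

We first record the passage from local to global exactness in a form that serves in both finite and infinite dimensions.
Fix $z_0 \in Z$, and consider the following condition.
\begin{enumerate}
\item[(PS)] If $\lambda_n \to +\infty$, $F_{\lambda_n}(z_n) < f^*$ and
$(1 + d(z_n, z_0)) |\nabla F_{\lambda_n}|(z_n) \to 0$, then $\{ z_n \}$ has a cluster point in $Z$.
\end{enumerate}

\begin{proposition} \label{Prp_Global}
Let $Z$ be complete, and let $f$ and $\varphi$ be lower semicontinuous (l.s.c.) on $Z$. Then $F_\lambda$ is exact if and
only if it is bounded below on $Z$ for some $\lambda$, satisfies \textup{(PS)}, and is exact at every globally optimal
solution.
\end{proposition}

\begin{proof}
Necessity is clear, since (PS) holds vacuously for an exact penalty function. Suppose that the three conditions hold and
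that $F_\lambda$ is not exact. For large $n$ choose $y_n \in Z$ with $F_n(y_n) < \min\{ f^*, \inf_Z F_n + 1/n \}$, and put
$r_n = 1 + d(y_n, z_0)$. Ekeland's principle \cite{Ekeland} gives $z_n \in Z$ such that
$$
  F_n(z_n) \le F_n(y_n), \qquad d(z_n, y_n) \le r_n, \qquad |\nabla F_n|(z_n) \le \frac{1}{n r_n}.
$$
Since $1 + d(z_n, z_0) \le 2 r_n$, condition (PS) provides a cluster point $z^*$. We have $f(z_n) < f^*$, and
$\varphi(z_n) \to 0$ by \eqref{Eq_Basic}. Hence $z^* \in S$ by lower semicontinuity. The inequalities $F_n(z_n) < f^*$
then contradict exactness at this solution.
\end{proof}

\begin{remark} \label{Rm_PS}
This use of Ekeland's principle is the one in \cite[proof of Theorem~4.1]{JiaoPhamTuyen}; see also \cite{Zaslavski}.
Suppose that $F_\lambda$ is bounded below for some $\lambda$. Then (PS) holds in each of the following two settings.

(i) In \cite[Theorem~3.7]{Dolgopolik2} the set $A \subset \mathbb{R}^n$ is closed, and
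$\varphi(x, p) \ge \omega(d(p, p_0))$ for a non-decreasing function $\omega$ that is positive on $(0, +\infty)$. In
addition, the projection onto $X$ of some set $\Omega_\delta$ or of some set $\{ F_\mu < f^* \}$ is bounded. By
\eqref{Eq_Basic}, a sequence $z_n = (x_n, p_n)$ as in (PS) then has bounded $x_n$ and $p_n \to p_0$. Also, the set
$\{ F_\lambda < f^* \}$ is bounded for large $\lambda$. So if $Z \subset \mathbb{R}^N$ is closed and the data are l.s.c.,
then $F_\lambda$ attains its minimum for large $\lambda$.

(ii) In \cite[Definition~5(i)]{DolgopolikWellPosed} a problem is called well-posed with respect to $\varphi$ if every
sequence with $f(z_n) \to f^*$ and $\varphi(z_n) \to 0$ has a cluster point in $S$. Suppose also that the duality gap is
zero, that is, $\sup_\lambda \inf_Z F_\lambda = f^*$. Then $\varphi(z_n) \to 0$ forces $\liminf f(z_n) \ge f^*$. Hence every
sequence with $\varphi(z_n) \to 0$ and $\limsup f(z_n) \le f^*$ has a cluster point.
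\end{remark}

\subsection{Feasibility-preserving penalty functions}

The following notions come from \cite{Dolgopolik2} and \cite{DolgopolikFominyh}, respectively. We state the first for
subsets of $Z$, and the second for parametric penalty functions.

\begin{definition}
The function $F_\lambda$ is \textit{feasibility-preserving} on $C \subset Z$ if there is $\mu > 0$ such that, for every
$\lambda \ge \mu$, the set $C$ contains no infeasible inf-stationary point of $F_\lambda$. The infimum of such $\mu$ is
denoted by $\lambda_{fp}(C)$.
\end{definition}

\begin{definition}
The function $F_\lambda$ is \textit{completely exact at the level} $c > f^*$ if it is exact and the following holds for
all large $\lambda$. A point $(x, p) \in Z$ with $F_\lambda(x, p) < c$ is a local minimizer (respectively, an
inf-stationary point) of $F_\lambda$ iff $p = p_0$ and $x$ is a local minimizer (respectively, an inf-stationary point) of
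$f$ on $\Omega$.
\end{definition}

We say that the problem is \textit{definable} if $X = \mathbb{R}^n$, $P \subset \mathbb{R}^m$, and the set $Z$ and the
restrictions of $f$ and $\varphi$ to $Z$ are definable. The next theorem needs no boundedness and no semicontinuity.

\begin{theorem} \label{Th_Uniform}
Let the problem be definable, and let $F_\nu \ge f^*$ on $\Omega_\delta$ for some $\nu, \delta > 0$. Then for every
$\mu > \nu$ there exist $\varepsilon \in (0, \delta]$ and a gauge $\chi$ such that
\begin{equation} \label{Eq_Uniform}
  (1 + \| z \|^2)\, |\nabla F_\lambda|(z) \ge \chi\big( F_\mu(z) - f^* \big) + (\lambda - \mu) \chi\big( \varphi(z) \big)
  \quad \forall z \in W_\varepsilon \quad \forall \lambda \ge \mu.
\end{equation}
In particular, for $\lambda \ge \mu$ all inf-stationary points of $F_\lambda$ in $W_\varepsilon$ belong to $S$. For
semi-algebraic problems one can take a power gauge.
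\end{theorem}

\begin{proof}
On $D = \{ z \in \Omega_\delta \mid f(z) < +\infty \}$ put $u = F_\mu - f^*$ and $v = \varphi$. Then
$u \ge (\mu - \nu) v \ge 0$ and $u + (\lambda - \mu) v = F_\lambda - f^*$. Take $\gamma$ and $\chi$ from
Lemma~\ref{Lm_Key}, and let $\varepsilon = \min\{ \delta, \gamma / (1 + \mu) \}$. Then $W_\varepsilon \subset D$, and
$u < \gamma$ on $W_\varepsilon$. The slope in $Z$ is at least the slope in $D$, which gives \eqref{Eq_Uniform}. At an
inf-stationary point of $W_\varepsilon$ this inequality forces $u = 0$. Hence $\varphi = 0$ and $f = f^*$ there.
\end{proof}

We can now prove the main result.

\begin{theorem}[Localization Principle] \label{Th_Main}
Let the problem be definable, $Z$ be closed, and $f$ and $\varphi$ be l.s.c. on $Z$. Suppose that $F_\lambda$ is bounded
below on $Z$ for some $\lambda$ and satisfies \textup{(PS)}. Then the following statements are equivalent:
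\begin{enumerate}
\item[(a)] $F_\lambda$ is exact at every globally optimal solution of $(\mathcal{P})$;

\item[(b)] $F_\lambda$ is globally exact;

\item[(c)] there exist $\mu, \varepsilon > 0$ and a gauge $\chi$ such that $F_\mu \ge f^*$ on $W_\varepsilon$ and
\eqref{Eq_Uniform} holds;

\item[(d)] $F_\lambda$ is completely exact at some level $c > f^*$.
\end{enumerate}
They imply the following two statements:
\begin{enumerate}
\item[(e)] there exist $\mu, \varepsilon > 0$ such that, for every $\lambda \ge \mu$, the set of inf-stationary points of
$F_\lambda$ in $W_\varepsilon$ is $S$;

\item[(f)] $F_\lambda$ is feasibility-preserving on $W_\varepsilon$ for some $\varepsilon > 0$.
\end{enumerate}
If $F_\lambda$ attains its minimum on $Z$ for all large $\lambda$, in particular in the setting of
Remark~\textup{\ref{Rm_PS}(i)}, then all six statements are equivalent.
\end{theorem}

\begin{proof}
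Proposition~\ref{Prp_Global} shows that (a) and (b) are equivalent. Suppose that (b) holds, so that $F_\nu \ge f^*$ on
$Z$, and put $\mu = \nu + 1$. Theorem~\ref{Th_Uniform} gives (c). It also gives (e), since the points of $S$ minimize
$F_\lambda$ for $\lambda \ge \mu$. Clearly, (e) implies (f).

To derive (d), apply Lemma~\ref{Lm_Key} with $D = \Omega \cap \dom f$, $u = f - f^*$ and $v = 0$. After decreasing
$\varepsilon$, we find that every inf-stationary point of $f$ on $\Omega$ with $f(x) < f^* + \varepsilon$ is globally
optimal. By \eqref{Eq_Basic}, the set $\{ F_\lambda < f^* + \varepsilon \}$ lies in $W_\varepsilon$ for $\lambda \ge \mu$.
Within this set, each of the four classes of points in the definition of complete exactness therefore equals $S$. Thus
(d) holds with $c = f^* + \varepsilon$. Conversely, (d) implies (b) by definition.

For the remaining implications fix $\varepsilon > 0$. By \eqref{Eq_Basic}, the set $\{ F_\lambda < f^* \}$ lies in
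$W_\varepsilon$ for large $\lambda$. If (c) holds, this set is therefore empty for large $\lambda$, which is (b). Suppose,
finally, that (f) holds and that the minimum is attained for large $\lambda$. If $\{ F_\lambda < f^* \}$ were nonempty for a
large $\lambda$, it would contain a global minimizer of $F_\lambda$. This would be an infeasible inf-stationary point in
$W_\varepsilon$, contrary to (f). Hence (b) holds.
\end{proof}

\begin{remark} \label{Rm_Main}
(i) The conclusion of \cite[Theorem~3.7]{Dolgopolik2} is the equivalence of (a) and (b). We derived (c)--(f) from (b) using
definability alone. So, for definable problems, (a) implies (b)--(f) also under the weaker semicontinuity assumptions made
in that theorem.

(ii) Let $F_\nu \ge f^*$ on $Z$ and $\mu = \nu + 1$. Then $\varphi \le F_\mu - f^* \le F_\lambda - f^*$ for
$\lambda \ge \mu$. Since $\chi(t) / t$ is non-increasing, it follows that
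\begin{equation} \label{Eq_KL}
  \chi(F_\mu - f^*) + (\lambda - \mu) \chi(\varphi) \ge \chi(F_\lambda - f^*).
\end{equation}
If $W_\varepsilon$ is bounded, the weight in \eqref{Eq_Uniform} can be absorbed into $\chi$. All functions $F_\lambda$ with
$\lambda \ge \mu$ then satisfy the Kurdyka--{\L}ojasiewicz inequality on the same set and with the same desingularizing
function. The proof gives no explicit values for $\varepsilon$ or $\chi$.
\end{remark}

Smoothness cannot replace definability.

\begin{example}
Let $A = [-1, 1]$, $f \equiv 0$, $\varphi(0) = 0$, and $\varphi(x) = e^{-1/x^2} (2 + \sin x^{-4})$ for $x \ne 0$. The data
are of class $C^\infty$, and $F_\lambda$ is exact. The derivative
$$
  \varphi'(x) = 2 x^{-5} e^{-1/x^2} \big( x^2 (2 + \sin x^{-4}) - 2 \cos x^{-4} \big)
$$
has positive zeros that tend to the origin. They are infeasible stationary points of every $F_\lambda$, so (f) fails.
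\end{example}

Next we show that, near the optimal level, excluding infeasible stationary points requires the same penalty parameter as
local exactness. We set $\lambda^*(x^*) = +\infty$ or $\lambda_{fp}(C) = +\infty$ when the corresponding property fails.

\begin{theorem} \label{Th_Threshold}
Let the problem be definable, $Z$ be closed, and $f$ and $\varphi$ be l.s.c. on $Z$. Suppose that $W_{\varepsilon_0}$ is
bounded for some $\varepsilon_0 > 0$, and that $\varphi$ is Lipschitz continuous near every infeasible point of
$W_{\varepsilon_0}$. Then
\begin{equation} \label{Eq_Threshold}
  \lim_{\varepsilon \to +0} \lambda_{fp}(W_\varepsilon) = \sup_{(x^*, p_0) \in S} \lambda^*(x^*).
\end{equation}
\end{theorem}

\begin{proof}
The limit exists by monotonicity. Denote the right-hand side by $\Lambda$. By our assumptions, every sequence with
$\varphi(z_n) \to 0$ and $f(z_n) \le f^*$ has a cluster point in $S$.

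Let $\nu > \Lambda$. Then $F_\nu \ge f^*$ on some $\Omega_\delta$. Indeed, points $z_n \in \Omega_{1/n}$ with
$F_\nu(z_n) < f^*$ would cluster at a solution $x^*$ with $\lambda^*(x^*) \ge \nu$. By Theorem~\ref{Th_Uniform} the limit in
\eqref{Eq_Threshold} is at most $\nu$. Hence it is at most $\Lambda$.

Now let $0 < \nu < \Lambda$. There is a sequence $z_n$ converging to a point of $S$ such that $F_\nu(z_n) < f^*$. The
numbers $t_n = \varphi(z_n)$ are positive, and they tend to zero because $f$ is l.s.c. For $0 < t < \varepsilon_0$ put
$$
  \beta(t) = \min\{ f(z) \mid z \in Z, \ \varphi(z) \le t \}.
$$
By compactness the minimum is attained at some point $z_t$, and $\beta(t) \to f^*$ as $t \to +0$. The function $\beta$ is
definable, so it is $C^1$ for small $t > 0$. Since $\beta(t_n) < f^* - \nu t_n$, the mean value theorem gives arbitrarily
small $t$ with $\lambda := - \beta'(t) > \nu$.

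For such $t$ we have $\varphi(z_t) = t$, because otherwise $\beta$ would be constant to the left of $t$. For $z \in Z$ near
$z_t$ the inequality $f(z) \ge \beta(\varphi(z))$ and the Lipschitz continuity of $\varphi$ yield
$$
  F_\lambda(z) - F_\lambda(z_t) \ge \beta(\varphi(z)) - \beta(t) - \beta'(t) (\varphi(z) - t) = o(\| z - z_t \|).
$$
Thus $z_t$ is an infeasible inf-stationary point of $F_\lambda$, and it lies in $W_\varepsilon$ when $t < \varepsilon$.
Therefore $\lambda_{fp}(W_\varepsilon) \ge \nu$ for all $\varepsilon > 0$.
\end{proof}

\begin{example}
Let $A = \mathbb{R}^2$, $f(x) = x_1^4 + x_2^4 - x_1 x_2$ and $\varphi(x) = |x_1 x_2|$. The origin is the only solution, and
$F_1 \ge 0$. At infeasible points $|\nabla \varphi|(x) = \| x \|$. Hence neither \cite[Proposition~3.14]{Dolgopolik2} nor
\cite[Theorem~2]{DolgopolikFominyh} applies near the solution, while Theorems~\ref{Th_Main} and \ref{Th_Threshold} do. Both
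sides of \eqref{Eq_Threshold} equal $1$. For $\lambda < 1$ the point $x_1 = x_2 = \frac12 \sqrt{1 - \lambda}$ is infeasible
and stationary.
\end{example}

We now describe what happens above the optimal level.

\begin{theorem} \label{Th_Levels}
Let the problem be definable. Then there is a finite set $\Sigma \subset \mathbb{R}$ with the following property. For every
compact set $I \subset \mathbb{R} \setminus \Sigma$ there is $\delta > 0$ such that $F_\lambda$ is feasibility-preserving on
$\{ z \in \Omega_\delta \mid f(z) \in I \}$. If $F_\lambda$ is exact, one can take $\Sigma \subset (f^*, +\infty)$.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the definable set of all triples $(\varphi(z), f(z), \lambda)$ such that $z$ is an infeasible inf-stationary
point of $F_\lambda$. For a fixed $t > 0$, only finitely many $c$ occur in the triples $(t, c, \lambda) \in \Gamma$.
Otherwise (O1) and (O3) would give a definable curve $z(c)$ of inf-stationary points of functions $F_{\lambda(c)}$, with
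$f(z(c)) = c$ and $\varphi(z(c)) = t$. At a point of differentiability of this curve Lemma~\ref{Lm_Curve} would yield
$1 \le 0$.

By (O4), for small $t$ the values $c$ that occur are $b_1(t), \ldots, b_k(t)$, where the $b_i$ are definable $C^1$
functions. We claim that for small $t$
\begin{equation} \label{Eq_Branch}
  (t, b_i(t), \lambda) \in \Gamma \quad \Longrightarrow \quad \lambda = - b_i'(t).
\end{equation}
If not, (O1) and (O3) give a definable curve $z(t)$ of inf-stationary points of functions $F_{\lambda(t)}$ with
$\varphi(z(t)) = t$, $f(z(t)) = b_i(t)$ and $\lambda(t) \ne - b_i'(t)$. This again contradicts Lemma~\ref{Lm_Curve}.

By (O2) the limits $b_i(+0)$ and $b_i'(+0)$ exist in $[-\infty, +\infty]$. Let $\Sigma$ consist of the finite limits
$b_i(+0)$ for which $b_i'(+0) = -\infty$. Suppose that the conclusion fails for a compact set $I$. Then there are
$(t_n, c_n, \lambda_n) \in \Gamma$ with $t_n \to 0$, $c_n \to c \in I$ and $\lambda_n \to +\infty$. Along a subsequence
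$c_n = b_i(t_n)$ for a single $i$, so $c \in \Sigma$ by \eqref{Eq_Branch}. This proves the first statement.

If $F_\nu \ge f^*$ on $Z$, then $b_i(t) \ge f^* - \nu t$. Hence $b_i(+0) \ge f^*$, and equality is incompatible with
$b_i'(+0) = -\infty$.
\end{proof}

Exceptional levels do occur, even when $F_\lambda$ is exact at every \textit{locally} optimal solution. Thus
$W_\varepsilon$ cannot be replaced by $\Omega_\varepsilon$ in statement (f) of Theorem~\ref{Th_Main}.

\begin{example}
Let $A = [-1, 1] \times [0, 1]$, $f(x) = x_1 - x_2$ and $\varphi(x) = x_2 (|x_1| + x_2^2)$. The only locally optimal solution
is $(-1, 0)$. Near it $\varphi(x) \ge x_2 / 2$, so $F_\lambda$ is exact there. On the other hand,
$$
  F_\lambda(x) = (x_1 + \lambda x_2 |x_1|) + (\lambda x_2^3 - x_2).
$$
For $\lambda > 3$ both brackets have a local minimum at $(0, (3 \lambda)^{-1/2})$. At these infeasible points $\varphi \to 0$
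and $f \to 0$ as $\lambda \to +\infty$. Hence $0 \in \Sigma$, while $f^* = -1$.
\end{example}

\subsection{Descent curves}

A \textit{descent curve} of $F_\lambda$ is a locally absolutely continuous curve $z \colon \mathbb{R}_+ \to Z$ such that
$E(t) = F_\lambda(z(t)) - f^*$ is finite and locally absolutely continuous, and
\begin{equation} \label{Eq_Descent}
  - E'(t) \ge \frac12 \| z'(t) \|^2 + \frac12 |\nabla F_\lambda|(z(t))^2 \quad \text{for almost all } t.
\end{equation}
Such curves of maximal slope are the metric version of gradient trajectories \cite{AmbrosioGigliSavare}. For one value of
$\lambda$, the length argument of {\L}ojasiewicz (see \cite{Kurdyka}) captures the curves that start in a set
$\{ F_\lambda < f^* + \eta \}$. This set shrinks towards the feasible set as $\lambda$ grows. The second term in
\eqref{Eq_Uniform} allows us to start in a fixed set, on which $F_\lambda$ may be arbitrarily large.

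\begin{theorem}
Let the problem be definable, $Z$ be closed, $f$ be finite and continuous on $Z$, and $\varphi$ be l.s.c. on $Z$. Suppose that
$W_{\varepsilon_0}$ is bounded for some $\varepsilon_0 > 0$, and that $F_\lambda$ is exact. Then there exist
$\mu, \eta, L > 0$ such that, for every $\lambda \ge \mu$, each descent curve of $F_\lambda$ that starts in $W_\eta$ has length
at most $L$ and converges to a point of $S$.
\end{theorem}

\begin{proof}
Let $F_\nu \ge f^*$ on $Z$. Put $\mu = \nu + 1$, $u = F_\mu - f^*$ and $\kappa = \lambda - \mu$. By Theorem~\ref{Th_Uniform}
and \eqref{Eq_KL} there are $\varepsilon \in (0, \varepsilon_0]$ and a gauge $\chi$, independent of $\lambda \ge \mu$, such that
\begin{equation} \label{Eq_Bounded}
  |\nabla F_\lambda| \ge \chi(u) + \kappa \chi(\varphi) \ge \chi(F_\lambda - f^*) \quad \text{on } W_\varepsilon.
\end{equation}
Put $\gamma = \varepsilon / 2$ and $\psi(t) = \int_0^t ds / \chi(s)$. Since $f - f^* \le u$ and $\varphi \le u$, we have
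$\{ u \le \gamma \} \subset W_\varepsilon$. Let $\varpi$ be a non-decreasing modulus of continuity of $f$ on $W_\varepsilon$,
and choose $\eta > 0$ with
$$
  (1 + 2 \mu) \eta + \varpi(2 \psi(\eta)) \le \gamma / 4.
$$
Let $z$ be a descent curve with $z(0) \in W_\eta$. The functions $f$ and $F_\lambda$ are continuous along it, and hence so are
$\varphi$ and $u$. By \eqref{Eq_Descent} the function $E = u + \kappa \varphi$ is non-increasing along the curve, and
$- E' \ge |\nabla F_\lambda|(z) \| z' \|$. Note that $u(z(0)) \le \gamma / 4$. Define
$$
  T = \inf\{ t \ge 0 \mid E(t) \le \gamma \text{ or } u(z(t)) \ge \gamma / 2 \}.
$$

On $[0, T)$ we have $- E' \ge \chi(\gamma)^2 / 2$, so $T$ is finite. If $T > 0$, then $E / 2 \le \kappa \varphi \le E$ on this
interval. In particular $\kappa > 0$, and \eqref{Eq_Bounded} gives
$$
  \| z' \| \le \frac{- E'}{\kappa \chi(E / (2 \kappa))} = - 2 \frac{d}{dt} \psi\Big( \frac{E}{2 \kappa} \Big).
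$$
Since $E(0) \le 2 \kappa \eta$, the length of the curve on $[0, T)$ is at most $2 \psi(\eta)$, and
$\varphi \le E(0) / \kappa \le 2 \eta$ there. By the choice of $\eta$ we get $u \le \gamma / 4$ on $[0, T)$. Therefore
$E(T) \le \gamma$, and this is also true if $T = 0$.

For $t \ge T$ we have $u \le E \le \gamma$, so the curve stays in $W_\varepsilon$. By \eqref{Eq_Bounded},
$\| z' \| \le - (\psi \circ E)'$ as long as $E > 0$, and by \eqref{Eq_Descent} the curve is constant once $E = 0$. Its total
length is thus at most $L = 2 \psi(\eta) + \psi(\gamma)$, and it has a limit in $Z$. Finally, $- E' \ge \chi(E)^2 / 2$ implies
$E \to 0$. Hence $\varphi \to 0$ and $f \to f^*$ along the curve, and the limit belongs to $S$.
\end{proof}

\section{Singular penalty functions}
\label{Sect_Singular}

In this section we apply Theorem~\ref{Th_Uniform} to a penalty function of the type introduced by Huyer and Neumaier
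\cite{HuyerNeumaier}. Its penalty term is discontinuous and takes the value $+\infty$, so the absence of continuity
assumptions in that theorem matters here.

Let $X = \mathbb{R}^n$ and $M = \{ x \mid 0 \in G(x) \}$, where $G \colon \mathbb{R}^n \rightrightarrows \mathbb{R}^l$ has
nonempty closed convex values. This covers equality, inequality and convex conic constraints. Put $r(x) = d(0, G(x))$,
$P = \mathbb{R}_+$ and $p_0 = 0$. Fix $w \in \mathbb{R}^l$, and define
$$
  \varphi(x, p) = \frac{1}{p}\, d(p w, G(x))^2 + p \quad \text{for } p > 0.
$$
Set $\varphi(x, 0) = 0$ for $x \in M$, and $\varphi(x, 0) = +\infty$ otherwise.

\begin{theorem} \label{Th_Singular}
Let $A$, $f$ and the graph of $G$ be definable, and let the ordinary penalty function $f + \lambda r$ be exact on $A$. Then
there exist $\mu, \eta > 0$ such that, for every $\lambda \ge \mu$, each inf-stationary point
$(x, p) \in A \times \mathbb{R}_+$ of $F_\lambda$ with $f(x) < f^* + \eta$ and $r(x) < \eta$ belongs to $S$.
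\end{theorem}

\begin{proof}
For fixed $x$ write $e(p) = d(p w, G(x))$, so that $|e(p) - r(x)| \le p \| w \|$. For $p > 0$ we have
$\varphi(x, p) \ge \max\{ 2 e(p), p \}$. Hence $r(x) \le (\frac12 + \| w \|) \varphi(x, p)$, and this also holds for $p = 0$.
Thus $F_\lambda$ is exact. Take $\mu$ and $\varepsilon$ from Theorem~\ref{Th_Uniform}, and choose $\eta > 0$ with
$((1 + \| w \|)^2 + 1) \eta < \varepsilon$.

Let $(x, p)$ be as in the statement. It suffices to show that $\varphi(x, p) < \varepsilon$, since then
$(x, p) \in W_\varepsilon$. If $p = 0$, then $\varphi(x, p)$ is finite and hence zero. Let $p > 0$. The function $e$ is convex
and nonnegative. The function $(s, q) \mapsto s^2 / q$ is convex for $q > 0$ and non-decreasing in $s \ge 0$. Therefore
$\varphi(x, \cdot)$ is convex on $(0, +\infty)$. The point $p$ is inf-stationary for this function, so it is a minimizer.
Consequently
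$$
  \varphi(x, p) \le \varphi(x, \eta) \le \big( (1 + \| w \|)^2 + 1 \big) \eta < \varepsilon. \qedhere
$$
\end{proof}

\begin{remark}
The transfer of exactness from $f + \lambda r$ to $F_\lambda$ is known \cite{DolgopolikSmooth}. Theorem~\ref{Th_Singular}
places no restriction on $p$. It therefore gives feasibility preservation in the original sense of \cite{Dolgopolik2} on the
set $\{ x \in A \mid f(x) < f^* + \eta, \ r(x) < \eta \}$. In \cite[Theorem~4.10]{Dolgopolik2} this property is derived from
the Lipschitz continuity of $f$ and a uniform positive lower bound on the slopes of the functions $d(p w, G(\cdot))$. Neither
assumption is used here.
\end{remark}

\section{Analytic problems in Hilbert spaces}
\label{Sect_Hilbert}

In this section we ask when local exactness excludes infeasible stationary points in infinite dimensions. Let $X$ and $Y$ be
real Hilbert spaces, and let $f \colon X \to \mathbb{R}$ and $G \colon X \to Y$ be real analytic. We take $A = X$,
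$M = G^{-1}(0)$, a one-point set $P$, and $\varphi(x) = \| G(x) \|$. At infeasible points $F_\lambda$ is differentiable, and its
slope is the norm of
$$
  \nabla F_\lambda(x) = \nabla f(x) + \lambda\, G'(x)^* G(x) / \| G(x) \|.
$$

\subsection{Constraints of Fredholm type}

\begin{definition}
Let $G(x^*) = 0$ and $T = G'(x^*)$. Let $\Pi$ be the orthogonal projection onto $\ker T$, and let $B_y$ be the Hessian of
$\langle y, G(\cdot) \rangle$ at $x^*$. We say that $G$ is \textit{of Fredholm type} at $x^*$ if $T$ has closed range and one
of the following conditions holds:
\begin{enumerate}
\item[(F1)] $\dim \ker T < \infty$;

\item[(F2)] $\dim \ker T^* < \infty$, and $\Pi B_y$ is a Fredholm operator on $\ker T$ for every nonzero $y \in \ker T^*$.
\end{enumerate}
\end{definition}

If $T$ is surjective, then (F2) holds vacuously. Condition (F1) covers semilinear elliptic equations with finitely many
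parameters, including their bifurcation points, where $T$ is not surjective.

We need (PS) for a slightly larger class of sequences.
\begin{enumerate}
\item[(PS$^+$)] If $\lambda_n \to +\infty$, $0 \ne G(x_n) \to 0$, $\limsup f(x_n) \le f^*$ and
$(1 + \| x_n \|) \| \nabla F_{\lambda_n}(x_n) \| \to 0$, then $\{ x_n \}$ has a cluster point.
\end{enumerate}
By Remark~\ref{Rm_PS}(ii), this condition holds for well-posed problems with zero duality gap.

\begin{theorem}[Localization Principle] \label{Th_Hilbert}
Let $F_\lambda$ be bounded below for some $\lambda$ and satisfy \textup{(PS$^+$)}, and let $G$ be of Fredholm type at every
globally optimal solution. If $F_\lambda$ is exact at every globally optimal solution, then it is globally exact and
feasibility-preserving on $W_\varepsilon$ for some $\varepsilon > 0$.
\end{theorem}

\begin{proof}
By \eqref{Eq_Basic}, condition (PS$^+$) implies (PS). Proposition~\ref{Prp_Global} therefore gives $F_\nu \ge f^*$ on $X$ for
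some $\nu$. Suppose that there are infeasible points $x_n \in W_{1/n}$ and numbers $\lambda_n \ge n$ with
$\nabla F_{\lambda_n}(x_n) = 0$. By (PS$^+$) we may assume that $x_n \to x^*$, and then $x^*$ is globally optimal. Put
$T = G'(x^*)$.

Call a bounded operator \textit{upper semi-Fredholm} if it has finite dimensional kernel and closed range. Equivalently, every
bounded sequence whose images converge has a convergent subsequence. We first construct an analytic mapping $H$ between Hilbert
spaces and, along a subsequence, zeros $\zeta_n \to \bar\zeta$ of $H$ with two properties: the first component of $\zeta_n$ is
$x_n$, and $H'(\bar\zeta)$ is upper semi-Fredholm. Finitely many scalar variables do not affect the second property.

If (F1) holds, put
$$
  H(x, \tau) = \tau \nabla f(x) + G'(x)^* G(x), \qquad \zeta_n = (x_n, \| G(x_n) \| / \lambda_n), \qquad \bar\zeta = (x^*, 0).
$$
The derivative in $x$ at $\bar\zeta$ is $T^* T$, which has kernel $\ker T$ and closed range.

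If (F2) holds, put $y_n = G(x_n) / \| G(x_n) \|$. Then $G'(x_n)^* y_n = - \nabla f(x_n) / \lambda_n \to 0$, so
$T^* y_n \to 0$. The operator $T^*$ is upper semi-Fredholm. Hence we may assume that $y_n$ converges to a unit vector
$\bar y \in \ker T^*$. Put
$$
  H(x, y, \tau, t) = \big( \tau \nabla f(x) + G'(x)^* y, \ G(x) - t y \big), \qquad
  \zeta_n = (x_n, y_n, 1 / \lambda_n, \| G(x_n) \|),
$$
and $\bar\zeta = (x^*, \bar y, 0, 0)$. The derivative in $(x, y)$ at $\bar\zeta$ is
$(h, k) \mapsto (B_{\bar y} h + T^* k, T h)$. Let $(h_j, k_j)$ be a bounded sequence whose images converge. Since $T$ has closed
range, $h_j - \Pi h_j$ converges. Since $\Pi T^* = 0$, the sequence $\Pi B_{\bar y} \Pi h_j$ converges as well. By (F2), $h_j$
converges along a subsequence. Then $T^* k_j$ converges, and so does $k_j$ along a further subsequence. Thus the derivative is
upper semi-Fredholm.

In either case, let $R$ be the orthogonal projection onto the range of $H'(\bar\zeta)$. The mapping $R H$ is an analytic
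submersion at $\bar\zeta$ into this range, and its derivative has finite dimensional kernel. By the analytic implicit function
theorem \cite{BuffoniToland}, its zeros near $\bar\zeta$ form a finite dimensional analytic manifold. This manifold contains
$\zeta_n$ for large $n$. Take the first component of a local parametrization. We obtain a compact cube
$D \subset \mathbb{R}^N$, an $X$-valued mapping $\pi$ that is analytic near $D$, and points $\xi_n \in D$ with
$\pi(\xi_n) = x_n$.

The functions $f \circ \pi$ and $\| G \circ \pi \|^2$ are analytic near $D$. Hence the functions
$u = F_{\nu + 1} \circ \pi - f^*$ and $v = \varphi \circ \pi$ on $D$ are definable in $\mathbb{R}_{\mathrm{an}}$, and
$0 \le v \le u$. By the chain rule, $u + (\lambda_n - \nu - 1) v$ has zero derivative, and hence zero slope, at $\xi_n$. But
$0 < v(\xi_n) \le u(\xi_n) \to 0$. This contradicts Lemma~\ref{Lm_Key}.
\end{proof}

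\subsection{Sharpness of the Fredholm assumption}

Suppose that $G'(x^*)$ is surjective, or has finite dimensional kernel and closed range. Then $G$ is of Fredholm type at $x^*$
whatever its higher derivatives are. We now show that for every other operator the conclusion of Theorem~\ref{Th_Hilbert} can
fail, even for a well-posed polynomial problem.

\begin{theorem}
Let $T \colon X \to Y$ be a bounded linear operator that is not surjective. Suppose that its range is not closed or its kernel
is infinite dimensional. Then there are continuous polynomials $f \ge 0$ of degree four and $G$ of degree at most two, with
$f(0) = 0$, $G(0) = 0$ and $G'(0) = T$, such that:
\begin{enumerate}
\item every sequence with $G(x_n) \to 0$ and $f(x_n) \to 0$ converges to the origin;

\item for every $\lambda > 0$ the function $F_\lambda$ has infeasible local minimizers that converge to the origin.
\end{enumerate}
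In particular, the origin is the only globally optimal solution, \textup{(PS$^+$)} holds and $F_\lambda$ is exact, but
$F_\lambda$ is not feasibility-preserving on any $W_\varepsilon$.
\end{theorem}

\begin{proof}
We first choose an orthonormal sequence $e_k$ and the mapping $G$. Write $a_k = a_k(x) = \langle x, e_k \rangle$.

Suppose that the range of $T$ is not closed. Then $T$ is not bounded below on any closed subspace of finite codimension in
$(\ker T)^{\perp}$. So we can choose orthonormal vectors $e_k \in (\ker T)^{\perp}$ inductively with $\| T e_k \| \le 2^{-k}$,
and we put $G = T$. If the range is closed, choose orthonormal vectors $e_k \in \ker T$ and a unit vector $y_0$ orthogonal to the
range, and put $G(x) = T x + \big( \sum_k 2^{-k} a_k^2 \big) y_0$. In both cases $\varphi = \| G \|$ is convex and continuous,
$\varphi(e_k / k) \le 2^{-k}$, and all the $a_k$ vanish at feasible points.

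Let $Q$ be the orthogonal projection onto the closed span of the vectors $e_k$. Define
$$
  f(x) = \sum_k a_k^2 \Big( a_k - \frac1k \Big)^2 + 2 \sum_{j < k} a_j^2 a_k^2 + \| x - Q x \|^2
  = \| Q x \|^4 + \| x - Q x \|^2 + q(x),
$$
where $q(x) = \sum_k (k^{-2} a_k^2 - 2 k^{-1} a_k^3)$. Then $f$ is a nonnegative continuous polynomial. It is coercive, because
$q(x) \ge - 2 \| Q x \|^3$.

Let $G(x_n) \to 0$ and $f(x_n) \to 0$. The sequence is bounded, and its weak cluster points are feasible, since $\varphi$ is
weakly l.s.c. Hence $a_k(x_n) \to 0$ for every $k$. The series for $q$ converges uniformly on bounded sets, so $q(x_n) \to 0$.
The second formula for $f$ now gives $x_n \to 0$. This proves the first statement.

At $e_k / k$ the function $f$ and its derivative vanish. The second order term of $f(e_k / k + h)$ is
$$
  k^{-2} a_k(h)^2 + \sum_{j \ne k} (j^{-2} + 2 k^{-2}) a_j(h)^2 + \| h - Q h \|^2 \ge k^{-2} \| h \|^2,
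$$
so $f''(e_k / k) \ge 2 k^{-2} I$. Let $L \ge 2$ be a Lipschitz constant of $f''$ on the ball $\{ \| x \| \le 2 \}$, and let $U_k$
be the closed ball with centre $e_k / k$ and radius $1 / (L k^2)$. On $U_k$ we have $f'' \ge k^{-2} I$. Hence $F_\lambda$ is convex
and continuous on $U_k$, and it attains its minimum there. On the boundary of $U_k$ we have
$F_\lambda \ge f \ge 1 / (2 L^2 k^6)$, whereas $F_\lambda(e_k / k) \le \lambda 2^{-k}$. For fixed $\lambda$ and large $k$ the
minimizer is therefore an interior point of $U_k$, and so it is a local minimizer of $F_\lambda$ on $X$. It is infeasible,
because $a_k > 0$ on $U_k$. These minimizers tend to the origin as $k \to \infty$.
\end{proof}

\end{document}
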